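# High-Frequency RoPE Scores Without Dominant Terms Become Gaussian in Polynomial Windows, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory explains the long-context failures of Rotary Positional Embeddings (RoPE) by treating the attention score at a random distance as a normal variable. This step has been a heuristic. We prove a normal law and determine where it breaks.

For a head with $h$ frequencies and a window of $M$ distances, call a frequency $\omega$ fast if $M\omega\ge h^C$. For every query and key, the normalized $k$-th moment of the fast part of the score is within $Ch^\eta\alpha$ of the Gaussian moment. Here $\alpha$ is that part's largest amplitude divided by the Euclidean norm of its amplitudes, and $C$ depends only on $k$ and $\eta>0$. The fast part is therefore asymptotically normal when $\alpha$ is polynomially small. This holds for every base $B\ge2$ and for the common RoPE rescalings, with no genericity assumption. It extends to a general class of analytic frequency schedules.

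We deduce the probabilities of four failure modes for fast scores without dominant terms, and show that voting over any number of such heads does not repair token inversion. For the full score of standard RoPE with equal amplitudes, zero phases and $M\le B$, we find the limit law as the window and the number of high frequencies grow. It is normal exactly when $h=o(\log B\log M)$. Our constants are not effective.

## 1 Introduction

Under RoPE (Su et al., 2021), the attention score of a fixed query and key is a trigonometric sum in their distance. Du et al. (2026) proposed to model this sum, at a random distance, as a normal variable. From that model they derived four failure modes: inversion and aliasing, of positions and of tokens. Wu et al. (2026) controlled the first two moments on finite windows, and built a diagnostic tool on the same normal approximation.

The approximation is not a case of the ordinary central limit theorem, because all $h$ summands are functions of one integer. Equidistribution of the $h$ angles takes a window exponential in $h$. It can also fail outright, since the frequencies of the original RoPE satisfy integer relations. Lacunary limit theorems need gaps between frequencies, and RoPE's gaps close as $h$ grows. This leaves a basic question: *is the normal law a property of RoPE itself, or can a well-chosen base, rescaling or query escape it?*

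We show that the high frequencies cannot escape it unless a few of them dominate.

- **The law holds in polynomial windows for every base $B\ge2$ (§2).** We estimate all moments of the fast part for arbitrary amplitudes and phases. When the high-frequency amplitudes are spread out, the fast part acts as independent Gaussian noise. The result covers position interpolation, NTK scaling, YaRN and Llama 3 scaling.
- **The full score has a threshold (§3).** For standard RoPE with regular amplitudes and $M\le B$, the model of Du et al. is asymptotically correct when $h=o(\log B\log M)$. For larger $h$ it fails already with equal amplitudes and zero phases. We compute the law that replaces it in that case.
- **Failures of fast, spread-out scores survive voting (§4, §5).** Token inversion has probability close to $1/2$, and no weighted vote among any number of such heads wins by a fixed margin at much more than half of the distances.

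Our key step treats near-cancellations among frequencies as lattice points near a transcendental hypersurface. We count them with the determinant method of Bombieri and Pila (1989) and Pila and Wilkie (2006), using an idea of Habegger (2018) to handle inequalities. Appendix E discusses earlier work.

## 2 Demystifying the Normal Approximation

### 2.1 Background

A head has $h\ge2$ frequencies $1\ge\omega_0>\dots>\omega_{h-1}>0$. A **RoPE product** is a function

$$S(m)=\sum_{n=0}^{h-1}a_n\cos(m\omega_n+\phi_n),\qquad a_n\ge0 .$$

The score of a query and a key at distance $m$ has this form, and so does the difference between the scores of two keys. For $S\ne0$ put

$$\sigma^2=\tfrac12\sum_n a_n^2,\qquad \alpha=\frac{\max_n a_n}{\|\mathbf a\|_2}\in[h^{-1/2},1].$$

The distance $m$ is uniform on a **window** of $M$ consecutive integers, placed anywhere. We call $S$ **$C$-fast** if $M\omega_n\ge h^C$ whenever $a_n\neq0$. We call it **$\delta$-spread** if it is nonzero and $\max_n a_n\le h^{-\delta}\sigma$. Throughout, $Z$ is standard normal with distribution function $\Phi$.

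Standard RoPE has $\omega_n=B^{-n/h}$ with $B\ge2$. A **rescaled RoPE** has $\omega_n=r_nB^{-n/h}$ with $1\ge r_0\ge r_1\ge\dots>0$. We require that the indices split into at most three intervals, on each of which $r_n$ is affine in $n$ or in $B^{-n/h}$. This includes base changes such as NTK scaling, position interpolation (Chen et al., 2023), YaRN (Peng et al., 2024) and the scaling used by Llama 3.

Theorems 1, 2, 5 and 6 hold for every rescaled RoPE, with constants independent of $B$ and $(r_n)$. They also hold for each class of admissible analytic schedules defined in Appendix A, with constants depending on the class.

### 2.2 Key Insight: Resonances As Lattice Points

Let $\nu(k)=1$ for odd $k$, let $\nu(k)=2$ for even $k\ge2$, and let $\nu(0)=0$.

**Theorem 1.** *For every integer $k\ge1$ and every $\eta>0$ there is $C$ such that every nonzero $C$-fast RoPE product satisfies*

$$\left|\mathbb E\,(S/\sigma)^k-\mathbb E\,Z^k\right|\le C\,h^{\eta}\,\alpha^{\nu(k)} .$$

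See Appendices B and C for the proof. Theorem 1 assumes nothing about amplitudes, phases or the arithmetic of the base.

The $k$-th moment is a weighted count of resonances $\pm\omega_{n_1}\pm\dots\pm\omega_{n_k}\approx0$. Those that cancel in pairs give the Gaussian moment. We show that the others lie on few algebraic sets, each of dimension less than half the number of frequencies involved. Such sets carry little weight, whatever the query and key.

The next theorem allows slow frequencies as well.

**Theorem 2.** *Fix $\delta,\varepsilon\in(0,1)$. The following holds for all sufficiently large $C$ and all $h\ge C$. Let $S\neq 0$ satisfy $a_n\le h^{-\delta}\sigma$ whenever $M\omega_n>1$. Write $S=S_{\rm slow}+S_{\rm fast}$, where $S_{\rm fast}$ contains the terms with $M\omega_n\ge h^C$. If $\sigma_{\rm fast}\ge\delta\sigma$, then*

$$\sup_t\left|\Pr[S(m)\le t]-\mathbb E\,\Phi\!\left(\frac{t-S_{\rm slow}(m)}{\sigma_{\rm fast}}\right)\right|\le\varepsilon .$$

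*In particular, if $S$ is $C$-fast and $\delta$-spread, then $\sup_t|\Pr[S\le t\sigma]-\Phi(t)|\le\varepsilon$.*

See Appendix C.3. The error term, the polynomial window and the restriction on schedules all reflect real obstructions. Call $S$ **aligned** if $a_n=1$ and $\phi_n=0$ for all $n$.

**Proposition 3.**

1. *For $k=3$ and $k=4$, the power of $\alpha$ in Theorem 1 cannot be increased.*
2. *For every $C<2$ there are $\delta>0$ and $C$-fast, $\delta$-spread products of standard RoPE with $h\to\infty$ and $S/\sigma\to0$ in probability.*
3. *Suppose $\omega_n+\omega_{h-1-n}$ is constant in $n$, as for a linear or half-cosine schedule. Then the aligned product has $\lim_{M\to\infty}\mathbb E(S/\sigma)^4\ge 13/4-2/h$.*

See Appendix C.4.

**Organization of the rest of the paper.** We treat the full product in §3, the four failure modes in §4, and many heads in §5.

## 3 Regular Heads Lose Their Locality Bias Below a Threshold

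We now take the setting of Du et al. (2026): standard RoPE, $M\le B$, and the window $[0,M)$. Put

$$N=\frac h{\log B},\qquad\lambda=N\log M,\qquad\kappa=\frac{h}{\log B\,\log M}.$$

Their normal model has mean and variance

$$\mu_M=\sum_{n\ge\lambda}a_n\cos\phi_n,\qquad \sigma_M^2=\tfrac12\sum_{n<\lambda}a_n^2 .$$

A **position inversion** is the event $S(m_1)<S(m_2)$, where $m_1$ and $m_2$ are independent and uniform on the near and far halves of the window. Let $p_{\rm inv}$ be its probability.

Let $U,U_1,U_2$ be uniform on $(0,1)$, $(0,\frac12)$ and $(\frac12,1)$, independent of each other and of $Z$. With $\gamma_E$ denoting Euler's constant, define

$$g_\chi(u)=-\gamma_E-\log u+\int_0^{\chi u}\frac{1-\cos s}{s}\,ds,\qquad 0\le\chi\le1 .$$

**Theorem 4.** *Let $M\to\infty$ and $\lambda\to\infty$, with $M\le B$.*

1. *Suppose $\kappa\to0$ and the amplitudes lie between two fixed positive constants. Then, for arbitrary phases, $(S-\mu_M)/\sigma_M\Rightarrow Z$ and $p_{\rm inv}\to1/2$.*
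2. *Suppose $\kappa\to\kappa_0\in(0,\infty)$, $M/B\to\chi$, and $S$ is aligned. Then*
$$\frac{S-\mu_M}{\sigma_M}\Rightarrow Z+\sqrt{2\kappa_0}\,g_\chi(U),\qquad p_{\rm inv}\to\mathbb E\,\Phi\!\left(-\sqrt{\kappa_0}\,\bigl(g_\chi(U_1)-g_\chi(U_2)\bigr)\right).$$
3. *Suppose $\kappa\to\infty$, $M/B\to\chi$, and $S$ is aligned. Then $(S-\mu_M)/N\Rightarrow g_\chi(U)$ and $p_{\rm inv}\to0$.*

See Appendix D.1. The limits in parts 2 and 3 have exponential right tails, and $g_\chi$ is strictly decreasing. So for the aligned product, normality and coin-flip inversion each hold exactly when $\kappa\to0$. For $\chi=0$, the law in part 2 is a shifted sum of a normal and an independent exponential variable.

Du et al. report a skew in their histogram and attribute it to the frequencies near their threshold. Their example has $h=64$, $B=10^5$ and $M=32{,}768$, so $\kappa\approx0.53$. Part 2 shows that at constant $\kappa$ those frequencies contribute at leading order.

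This changes the inversion probability. Since $\mathbb E\log(U_2/U_1)=2\log2$, the limit for $\chi=0$ and small $\kappa_0$ is

$$\tfrac12-2\log2\,\sqrt{\kappa_0/2\pi}+o(\sqrt{\kappa_0}).$$

It lies below the value $\Phi(-\sqrt{\kappa_0}\log2)$ that their Appendix C.1 obtains as a lower bound from the normal model.

## 4 Fast Frequencies Exhibit All Four Failure Modes

Let $D$ be the difference between the scores of two keys, with $D(0)>0$. We measure aliasing at a resolution of $\tau\ge0$ times the $\sigma$ of the relevant product.

| Failure mode | Event | Value |
|---|---|---|
| Position inversion | $S(m_1)<S(m_2)$, opposite halves | $1/2$ |
| Position aliasing | $\lvert S(m)-S(m')\rvert\le\tau\sigma_S$, independent $m,m'$ | $2\Phi(\tau/\sqrt2)-1$ |
| Token inversion | $D(m)<0$ | $1/2$ |
| Token aliasing | $\lvert D(m)\rvert\le\tau\sigma_D$ | $2\Phi(\tau)-1$ |

**Theorem 5.** *Fix $\delta,\varepsilon,\eta\in(0,1)$. There is $C$ with the following properties.*

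1. *If $h\ge C$ and $S,D$ are $C$-fast and $\delta$-spread, each event in the table has probability within $\varepsilon$ of the listed value.*
2. *Every nonzero $C$-fast $D$, with arbitrary amplitudes, has $\Pr[D(m)<0]\ge h^{-\eta}/C$.*

See Appendix D.2. For standard RoPE, every product is $C$-fast once $M\ge h^CB$. In shorter windows, a difference $D$ that meets the hypotheses of Theorem 2 has inversion probability within $\varepsilon$ of $\mathbb E\,\Phi(-D_{\rm slow}(m)/\sigma_{\rm fast})$.

> **Takeaways.** Changing the base or rescaling changes which frequencies are fast. It does not change their limit law when their amplitudes are spread out. The frequencies near the threshold behave differently, and can add a drift as large as the noise.

## 5 Can Many Heads Outvote the Noise?

Du et al. (2026) leave open how much redundancy across heads can help. A rate near $1/2$ for each head does not settle this, because many heads might add up their small advantages. For fast, spread-out heads they cannot do so by any fixed margin.

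**Theorem 6.** *Fix $\delta,\varepsilon\in(0,1)$. There is $C$ such that the following holds for $h\ge C$. Let $D_1,\dots,D_T$ be any number of $C$-fast, $\delta$-spread products on one schedule and one window. For any weights $w_j\ge0$ with sum $1$,*

$$\Pr\Big[\sum_jw_j\mathbf 1\{D_j(m)<0\}\ge\tfrac12-\varepsilon\Big]\ge\tfrac12-\varepsilon .$$

See Appendix D.3. The constant does not depend on $T$, and the heads may be designed jointly.

## 6 Conclusion and Discussion

The normal law for RoPE's spread-out high frequencies needs neither independent frequencies nor exponentially long windows. It follows from the transcendence of the function that generates the schedule, which is why the common rescalings preserve it. To avoid it, a head must concentrate its amplitudes, rely on slow frequencies, or use a schedule outside the admissible classes. Proposition 3 shows that additive structure in the schedule is one way to do so.

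## Limitations

**Constants.** The constants in Theorems 1, 2, 5 and 6 come from compactness and are not effective, and Theorem 4 gives no rate. We obtain no numerical guarantee at $h=64$, and we report no experiments.

**Amplitudes.** Normality requires a polynomially small $\alpha$. We do not know whether $\alpha\to0$ suffices for every base.

**Real models.** As in Du et al. (2026), queries and keys stay fixed while the distance varies. We do not analyze stacked layers. Our results describe typical distances, whereas softmax can be governed by a few extreme scores.

## Appendix A. Frequency Schedules

Let $\mathcal V$ be a finite-dimensional real vector space of functions analytic near $[0,1]$. We give it the supremum norm on $[0,1]$.

**Definition A.1.** The space $\mathcal V$ is **admissible** if, on every open subinterval of $(0,1)$:

- **(A1)** no nonzero $f\in\mathcal V$ has $(uf')'$ algebraic for an algebraic function $u\not\equiv0$;
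- **(A2)** no $f,g\in\mathcal V$ satisfy $f(x)+g(\gamma(x))\equiv1$ for a nonconstant algebraic function $\gamma$ with values in $[0,1]$.

Taking $u=1$ in (A1) shows that $f'$ is not algebraic for any nonzero $f\in\mathcal V$.

**Definition A.2.** Let $K\ge1$. Frequencies $1\ge\omega_0>\dots>\omega_{h-1}>0$ form a **$(\mathcal V,K)$-schedule** if:

- **(S1)** $\omega_{n+1}\le(1-h^{-K})\omega_n$ for all $n$;
- **(S2)** the indices are partitioned into **bands** $J$, each with $f_J\in\mathcal V$, an integer $n_J$ and a real $N_J\in[1,h^K]$, such that every $n\in J$ satisfies
$$x=\frac{n-n_J}{N_J}\in[0,1],\qquad\omega_n=f_J(x),\qquad\|f_J\|\le h^K\omega_n;$$
- **(S3)** each interval $[\omega,2\omega]$ contains frequencies from at most $K$ bands.

**Lemma A.3.** *The space $\mathcal V=\operatorname{span}(e^{-x},xe^{-x},e^{-2x})$ is admissible. Every rescaled RoPE is a $(\mathcal V,K)$-schedule for an absolute constant $K$.*

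*Proof.* For (A1), write $f'=Pe^{-x}+ce^{-2x}$ with $P$ a polynomial. Then

$$(uf')'=\bigl((uP)'-uP\bigr)e^{-x}+c(u'-2u)e^{-2x}.$$

The function $e^{-x}$ is transcendental over the algebraic functions. So if this expression is algebraic, both coefficients vanish. Then $uP$ is a constant multiple of $e^x$, and $cu$ is one of $e^{2x}$. Both are algebraic, so $P=c=0$, and hence $f=0$.

For (A2), first suppose $\gamma$ is affine. Then $f(x)+g(\gamma(x))$ is a combination of functions $x^je^{sx}$ with $s\neq0$, so it is not $1$.

Otherwise $x$ and $\gamma$ are linearly independent over $\mathbb Q$ modulo constants. By Ax (1971), the field $\mathbb C(x,\gamma,e^{-x},e^{-\gamma})$ then has transcendence degree at least $3$ over $\mathbb C$. So $e^{-x}$ and $e^{-\gamma}$ are algebraically independent over $\mathbb C(x,\gamma)$. The function $f(x)+g(\gamma(x))$ is a polynomial in them without constant term, so it is not $1$.

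Now put $N=h/\log B$, so that $N+1\le2h$. We have $\omega_{n+1}\le e^{-1/N}\omega_n$ and $1-e^{-1/N}\ge1/(N+1)$. This gives (S1).

To form bands, make the last index of each of the three intervals a singleton. Group the other indices by their interval and by $\lfloor n/N\rfloor$. Frequencies in $[\omega,2\omega]$ have indices within $N\log2$ of each other, which gives (S3).

For a singleton $\{n\}$, take $n_J=n$, $N_J=1$ and $f_J=\omega_ne^{-x}$. A larger band has $N>1$, and we take $n_J=\min J$ and $N_J=N$. On it $r_n=c_1+c_2\psi(x)$, with $\psi(x)=x$ or $e^{-x}$. Thus

$$f_J(x)=e^{-n_J/N}e^{-x}\bigl(c_1+c_2\psi(x)\bigr)\in\mathcal V .$$

For $n\in J$, the index $n+1$ lies in the same interval. Hence $r_n\ge r_n-r_{n+1}\ge|c_2|e^{-2}/N$. It follows that $|c_1|+|c_2|=O(Nr_n)$ and $\|f_J\|=O(h\omega_n)$, which gives (S2). ∎

**Remark A.4.** The power schedule $\omega_n=(1-n/h)^c$, with $c>0$ irrational, is also covered. Use $\mathcal V=\mathbb R\,(2-x)^c$ and dyadic bands in $h-n$, with $K$ depending on $c$.

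To check admissibility, note that a nonzero $f\in\mathcal V$ is transcendental and has an algebraic logarithmic derivative. So $(uf')'$ is an algebraic multiple of $f$. If it is algebraic it vanishes, which makes $f'$ algebraic, a contradiction.

For (A2), put $G=g\circ\gamma$. Then $f'=sf$ and $G'=tG$ with $s,t$ algebraic and nonzero. The identity $f+G=1$ would give $(t-s)f=t$, making $f$ nonzero and algebraic.

From now on we fix an admissible $\mathcal V$ and a constant $K$. All constants may depend on them.

## Appendix B. Counting Resonances

### B.1 Tools and Statement

"Definable" means definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions. A *family* is the collection of fibers of one definable or semialgebraic set. A *Nash* function or manifold is one that is both analytic and semialgebraic. We use four published facts.

- **(F1)** (van den Dries, 1998; Bochnak et al., 1998.) Definable sets obey the usual dimension theory, and dimension is a definable condition in families. The same holds in the semialgebraic category. The finite members of a family have bounded size. The boundary of a definable subset of $\mathbb R^r$ has dimension less than $r$. A semialgebraic set is a finite union of Nash manifolds.
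- **(F2)** (van den Dries, 1986.) A positive definable function on $(0,1)$ is bounded below by a power of its argument near $0$.
- **(F3)** (Bröcker, 1992; Lion and Speissegger, 2004.) Consider compact subsets of a cube that lie in one semialgebraic family and have dimension at most $r$. Any Hausdorff limit of such sets is semialgebraic, of dimension at most $r$.
- **(F4)** (Pila and Wilkie, 2006, §5.) Fix an integer $b$ and a definable family of subsets of $[0,1]^r$ of dimension at most $r-1$. Each member is covered by the images of $O(1)$ maps $(0,1)^{r-1}\to[0,1]^r$ of class $C^b$, whose derivatives up to order $b$ are $O(1)$.

For $f_1,\dots,f_p\in\mathcal V$ of norm at most $1$ and $c\in\mathbb R$, let $X(\rho,\tau)$ be the set of $x\in[0,1]^p$ with

$$\Big|c+\sum_i f_i(x_i)\Big|\le\tau,\qquad |f_i(x_i)|\ge\rho,\qquad |f_i(x_i)+f_j(x_j)|\ge\rho\quad(i\ne j).$$

These sets form a definable family with parameters $(f_1,\dots,f_p,c,\rho,\tau)$.

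**Proposition B.1.** *For all $p\ge1$ and $\eta>0$ there is $C$ such that the following holds for all such $f_i$ and $c$. Let $H\ge2$, let $N_i\in[1,H]$ be real, and put $\Lambda=\prod_iN_i^{-1}\mathbb Z$. Let $b_i:N_i^{-1}\mathbb Z\to[0,\alpha]$ have $\ell^2$ norm at most $\beta$. Then*

$$\sum_{x\in\Lambda\cap X(1/H,\,H^{-C})}\ \prod_{i=1}^pb_i(x_i)\le C\,H^\eta\,\alpha^{\nu(p)}\beta^{\,p-\nu(p)} .$$

Write $\pi_I$ for the projection onto the coordinates in $I$. Call an $r$-dimensional semialgebraic set $W\subset\mathbb R^p$ **balanced** if $p>2r$ and there are disjoint sets $I,I'$ of size $r$ with $\dim\pi_IW=\dim\pi_{I'}W=r$.

Balanced sets carry little weight, by Cauchy–Schwarz. On an unbalanced set, we will move the solutions onto a few sets of lower dimension.

### B.2 Algebraic Families of Exact Resonances Are Balanced

**Lemma B.2.** *Let $\Gamma\subset X(\rho,0)$ be a Nash manifold of dimension $r\ge1$, with $\rho>0$. Then $\Gamma$ is balanced.*

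*Proof.* Every $f_i$ is nonzero because $\rho>0$. After shrinking, $\Gamma$ is a Nash graph over an open box in some $r$ coordinates $I$. Put $g_i=f_i'(x_i)$. Let $A=(A_{ji})$ be the matrix of derivatives $\partial x_j/\partial x_i$, for $j\notin I$ and $i\in I$. Differentiating $c+\sum_i f_i(x_i)=0$ gives

$$g_I=-A^{\top}g_{I^c}.\tag{1}$$

*Step 1: $A$ has rank $r$ somewhere.* Otherwise there is a Nash vector $w\not\equiv0$ with $Aw=0$. Then (1) gives $\sum_{i\in I}w_ig_i=0$. Choose $i$ and a line parallel to the $i$-th axis on which $w_i\not\equiv0$. On that line the other $g_s$ with $s\in I$ are constant. So $f_i'$ is algebraic, contrary to (A1).

A nonzero minor of $A$ therefore gives a set $I'\subset I^c$ of size $r$ with $\dim\pi_{I'}\Gamma=r$. It remains to exclude $p=2r$.

Suppose $p=2r$, and shrink the box so that $A$ is invertible. With the Nash matrix $P=-(A^\top)^{-1}$,

$$g_j=\sum_{s\in I}P_{js}g_s\qquad(j\notin I).\tag{2}$$

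*Step 2: each row of $A$ has only one entry that is not identically zero.* Suppose row $j$ has two. Choose $i$ with $P_{ji}\not\equiv0$, and then $l\neq i$ with $A_{jl}\not\equiv0$. Shrink the box so that neither vanishes.

The vector field $\partial=\partial_i-(A_{ji}/A_{jl})\partial_l$ annihilates $x_j$, and hence $g_j$. Applying it to (2) gives

$$0=\sum_{s\in I}(\partial P_{js})g_s+P_{ji}f_i''(x_i)+P_{jl}\,(\partial x_l)\,f_l''(x_l).$$

Put $t=\partial P_{ji}/P_{ji}$. On a line parallel to the $i$-th axis, $f_l''(x_l)$ and the $g_s$ with $s\in I\setminus\{i\}$ are constant. So on every such line, $f_i''+tf_i'$ is algebraic.

Subtract these expressions for two lines. Since $f_i'$ is not algebraic, $t$ is the same function of $x_i$ on both. Thus $t$ depends only on $x_i$.

Now hold $x_j$ and all $x_s$ with $s\in I\setminus\{i,l\}$ fixed. Because $A_{jl}\ne0$, this defines a Nash curve parametrized by $x_i$, with tangent $\partial$. Let $u(x_i)$ be the restriction of $P_{ji}$ to this curve. It is algebraic and nonzero, and $u'=tu$. Then $(uf_i')'=u(f_i''+tf_i')$ is algebraic, contrary to (A1).

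*Step 3.* Since $A$ is invertible, each column also has exactly one entry that is not identically zero. Let $A_{ji}$ be such an entry. Then $x_j=\gamma(x_i)$ with $\gamma$ algebraic and nonconstant. Equation (1) says that $f_i(x)+f_j(\gamma(x))$ is constant. The constant has absolute value at least $\rho$, and dividing by it contradicts (A2). ∎

### B.3 Approximate Resonances Are Thin on Unbalanced Sets

**Lemma B.3.** *Let $\mathcal W$ be a semialgebraic family of unbalanced subsets of $[0,1]^p$, all of dimension $r\ge1$. Let $|I|=r$. There is $C$ such that $\pi_I(W\cap X(\rho,\rho^C))$ contains no ball of radius $\rho$. This holds for all $W\in\mathcal W$, all $f_i$ and $c$, and all $0<\rho\le1/2$.*

*Proof.* Consider the $\tau\in(0,1)$ for which $\pi_I(W\cap X(\rho,\tau))$ contains a ball of radius $\rho$ for some $W$, $f_i$ and $c$. Let $\tau_0(\rho)$ be their infimum, or $1$ if there are none. The function $\tau_0$ is definable and nondecreasing. By (F2), it suffices to show that it is positive.

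Suppose $\tau_0(\rho)=0$, and take witnesses $W_s,f_i^{(s)},c_s$ with $\tau_s\to0$. We have $|c_s|\le p+1$. Pass to a subsequence along which the functions, the constants and the centers of the balls converge. We may also assume that $\overline{W_s}\to W_\infty$ in the Hausdorff metric.

By (F3), $W_\infty$ is semialgebraic of dimension at most $r$. Define $X(\rho,0)$ with the limiting parameters. By compactness, $\pi_I(W_\infty\cap X(\rho,0))$ contains a ball. So $W_\infty\cap X(\rho,0)$ has dimension $r$. It therefore contains an open piece of an $r$-dimensional Nash manifold in $W_\infty$.

Lemma B.2 now gives $p>2r$, together with disjoint sets $I_1,I_2$ of size $r$ on which $W_\infty$ has $r$-dimensional projections. These projections are the Hausdorff limits of $\overline{\pi_{I_1}W_s}$ and $\overline{\pi_{I_2}W_s}$. By (F3), both $\pi_{I_1}W_s$ and $\pi_{I_2}W_s$ have dimension $r$ for all large $s$. Then $W_s$ is balanced, a contradiction. ∎

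### B.4 Lattice Points of Thin Sets Lie on Few Hypersurfaces

**Lemma B.4.** *Fix a definable family of sets $Y\subset[0,1]^r$ and $\eta>0$. There are $C\ge1$ and $D$ with the following property. Let $H\ge2$ and $N_i\in[1,H]$, and suppose $Y$ contains no ball of radius $H^{-C}$. Then $Y\cap\prod_iN_i^{-1}\mathbb Z$ is covered by the zero sets of at most $CH^\eta$ nonzero polynomials of degree at most $D$.*

*Proof.* Every point of $Y$ is within $H^{-C}$ of the boundary of $Y$, which has dimension less than $r$. If $r=1$, the boundary has $O(1)$ points. Each has at most three lattice points within distance $1/H$, and we are done.

Let $r\ge2$. Put $b=\lceil2Dr/\eta\rceil$ and $L=\binom{D+r}r$, and choose $D$ so large that $L\ge2b^{r-1}$. Cover the boundary by maps $\psi$ as in (F4). Cut their domains into boxes of side at most

$$s=c_0H^{-2D/b},$$

where $c_0$ is a small constant. There are $O(H^\eta)$ boxes. Once $c_0$ is fixed, we take $C$ so large that $H^{-C}\le s^b$.

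Fix a map $\psi$ and a box. Take $L$ lattice points of $Y$ that lie within $s^b$ of $\psi(y_1),\dots,\psi(y_L)$, with each $y_\ell$ in the box. Form the $L\times L$ matrix of all monomials of degree at most $D$ at these points.

By Taylor's theorem, each column consists of the values at the $y_\ell$ of a polynomial of degree less than $b$ in $r-1$ variables, up to errors $O(s^b)$. So the matrix is an $O(s^b)$ perturbation of a bounded matrix of rank at most $b^{r-1}\le L/2$. Its determinant is

$$O(s^{bL/2})=O(c_0^{bL/2}H^{-DL}).$$

On the other hand, multiplying each column by the corresponding monomial in the $N_i$ gives an integer matrix. So the determinant is either zero or at least $H^{-DL}$ in absolute value. For small $c_0$ it must be zero.

This holds for every choice of $L$ points. Hence one nonzero polynomial of degree at most $D$ vanishes at all lattice points of $Y$ within $s^b$ of the image of the box. ∎

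### B.5 Proof of Proposition B.1

We prove the bound for the sum restricted to $W$, where $W$ ranges over any fixed semialgebraic family of subsets of $[0,1]^p$ of dimension at most $r$. The constant may depend on the family. We use induction on $r$, and the proposition is the case $W=[0,1]^p$. Increasing $C$ only weakens the claim.

If $r=0$, there are $O(1)$ points. Each has weight at most $\alpha^{\nu(p)}\beta^{p-\nu(p)}$, because $b_i\le\min(\alpha,\beta)$.

Let $r\ge1$. For $|I|=r$, let $W_I$ be the union of the infinite fibers of $\pi_I$ on $W$. Then $\dim\pi_IW_I<r$. Partition $W$ into the atoms generated by the sets $W_I$. These atoms lie in a semialgebraic family, and the induction hypothesis handles those of dimension less than $r$.

We may therefore assume that $\dim W=r$, and that $\pi_I$ has fibers of size $O(1)$ on $W$ whenever $|I|=r=\dim\pi_IW$. We treat the balanced and unbalanced members of the family separately.

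*Balanced sets.* Take $I,I'$ from the definition. By parity, $p-2r\ge\nu(p)$. Cauchy–Schwarz bounds the weight of all of $W\cap\Lambda$ by

$$\alpha^{\nu(p)}\beta^{p-2r-\nu(p)}\Big(\sum_{x}\prod_{i\in I}b_i(x_i)^2\Big)^{1/2}\Big(\sum_{x}\prod_{i\in I'}b_i(x_i)^2\Big)^{1/2}=O\big(\alpha^{\nu(p)}\beta^{p-\nu(p)}\big).$$

*Unbalanced sets.* Choose $I$ with $|I|=r=\dim\pi_IW$. Apply Lemma B.4, with exponent $\eta/2$, to the family of all sets $\pi_I(W\cap X(\rho,\tau))$. Call its constants $C_0$ and $D$. Let $C_1$ be the constant of Lemma B.3, and put $\rho=H^{-C_0}$. For $C\ge C_0C_1$,

$$X(1/H,H^{-C})\subset X(\rho,\rho^{C_1}).$$

By the two lemmas, the points being counted lie in $O(H^{\eta/2})$ sets $W\cap\{Q\circ\pi_I=0\}$, where $Q\neq0$ has degree at most $D$. These sets form a semialgebraic family. They have dimension less than $r$, because $\pi_I$ has finite fibers on $W$. The induction hypothesis with exponent $\eta/2$ completes the proof. ∎

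## Appendix C. The RoPE Product Obeys a Normal Law

Normalize $\sigma=1$ and write

$$S(m)=\sum_{y\in\Omega}z_ye^{imy},\qquad\Omega=\{\pm\omega_n:a_n\ne0\},\qquad z_{\pm\omega_n}=\tfrac12a_ne^{\pm i\phi_n}.$$

Then $\sum_y|z_y|^2=1$ and $|z_y|\le\alpha$. Put $\omega_*=\min_{y\in\Omega}|y|$. The **weight** of a tuple $(y_i)$ is $\prod_i|z_{y_i}|$. A tuple is **reduced** if no two of its entries sum to zero. By (S1), a reduced tuple satisfies

$$|y_i+y_j|\ge h^{-K}\max(|y_i|,|y_j|)\qquad(i\neq j).\tag{3}$$

### C.1 Reduced Resonances Have Small Weight

**Lemma C.1.** *For $p,E\ge1$ and $\eta>0$ there is $E'>E$ such that the following holds uniformly in $c\in\mathbb R$. Consider the reduced $p$-tuples that satisfy, with $Y=\max_i|y_i|$,*

$$\min_i|y_i|\ge h^{-E}Y,\qquad\Big|c+\sum_iy_i\Big|\le h^{-E'}Y .$$

*Their total weight is $O(h^\eta\alpha^{\nu(p)})$.*

*Proof.* First fix the sign and the band $J_i$ of each entry. Put $F=\max_i\|f_{J_i}\|$, so that $Y\le F\le h^KY$. Take $f_i=\pm f_{J_i}/F$, the constant $c/F$, and $H=h^{E+2K}$.

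By (3), our tuples give lattice points of $X(1/H,h^{-E'})$. Apply Proposition B.1 with exponent $\eta/(2E+4K)$, and choose $E'$ accordingly, with $E'>E+K$. The weight for these signs and bands is

$$O\Big(h^{\eta/2}\alpha^{\nu(p)}\max_i\beta_{J_i}^{\,p-\nu(p)}\Big),\qquad\text{where }\ \beta_J^2=\sum_{n\in J}a_n^2/4 .$$

Note that $\sum_J\beta_J^2\le1$. It remains to sum over the bands.

Suppose $p\ge3$. Then $p-\nu(p)\ge2$, so the maximum is at most $\sum_i\beta_{J_i}^2$. By (S2) and (S3), once one band is chosen, each other band has $O(\log h)$ choices. The maxima therefore sum to $O((\log h)^{p-1})$.

Suppose $p\le2$. Then $h^{-K}Y\le|\sum_iy_i|\le2Y$ by (3), so $h^{-K}Y/2\le|c|\le3Y$. Every band thus has $O(\log h)$ choices.

In both cases the logarithms are absorbed by $h^{\eta/2}$. ∎

**Lemma C.2.** *For $k\ge1$ and $\eta>0$ there is $C$ such that, uniformly in $c\in\mathbb R$, the reduced $k$-tuples with $|c+\sum_iy_i|\le h^{-C}\omega_*$ have total weight $O(h^\eta\alpha^{\nu(k)})$.*

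*Proof.* We use induction on $k$, with the empty tuple having weight $1$. Put $E_1=1$. Given $E_j$, let $E_j'$ satisfy Lemma C.1 for all $p\le k$, with $E=E_j$ and exponent $\eta/2$. Put $E_{j+1}=E_j'+k$. Take $C\ge E_{k+1}$, large enough also for all shorter lengths with exponent $\eta/2$.

Consider a tuple being counted, and let $Y=\max_i|y_i|$. One of the $k$ disjoint intervals $[h^{-E_{j+1}}Y,h^{-E_j}Y)$, with $1\le j\le k$, contains no $|y_i|$. For that $j$, put $P=\{i:|y_i|\ge h^{-E_j}Y\}$, which is nonempty. Then

$$\Big|c+\sum_{i\in P}y_i\Big|\le k\,h^{-E_{j+1}}Y\le h^{-E_j'}Y .$$

Fix $j$ and $P$, for which there are $O(1)$ choices. By Lemma C.1, the possible subtuples $y_P$ have total weight $O(h^{\eta/2}\alpha^{\nu(|P|)})$.

For each of them, the other entries form a reduced tuple. It satisfies the original inequality with $c$ replaced by $c+\sum_{i\in P}y_i$. By induction, these tuples have total weight $O(h^{\eta/2}\alpha^{\nu(k-|P|)})$. We conclude because $\alpha\le1$ and $\nu(|P|)+\nu(k-|P|)\ge\nu(k)$. ∎

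### C.2 Proof of Theorem 1

Let $G(\xi)=\mathbb E\,e^{im\xi}$. Then

$$\mathbb E\,S^k=\sum_{y\in\Omega^k}G\Big(\sum_iy_i\Big)\prod_iz_{y_i},\qquad|G(\xi)|\le\min\Big(1,\frac{\pi}{M\operatorname{dist}(\xi,2\pi\mathbb Z)}\Big).\tag{4}$$

Let $C'\geq 0$ satisfy Lemma C.2 for all lengths up to $k$. Put $\Delta=h^{-C'}\omega_*$, and take $C\ge C'+k+1$.

*Non-resonant tuples.* All tuples together have weight at most $(2h)^{k/2}$. Those whose sum is farther than $\Delta$ from $2\pi\mathbb Z$ have $|G|\le\pi h^{C'-C}$. They contribute $O(1/h)$, which is $O(\alpha^2)$.

*Resonant tuples that do not pair off.* Every other tuple has its sum within $\Delta$ of one of $O(1)$ multiples of $2\pi$. Delete pairs $(y,-y)$ until the tuple is reduced, and suppose $k'\ge1$ entries remain. Then $\nu(k')=\nu(k)$.

There are $O(1)$ choices for the deleted positions. Each deleted pair has total weight $\sum_y|z_y|^2=1$. By Lemma C.2, these tuples contribute $O(h^\eta\alpha^{\nu(k)})$.

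*Tuples that pair off.* These exist only for even $k$. For them $G=1$, and $\prod_iz_{y_i}$ equals the weight. Each of the $(k-1)!!$ pairings of the positions accounts for total weight $1$.

A tuple fits two pairings only if two of its pairs use the same frequency. Such tuples have total weight $O(\sum_y|z_y|^4)=O(\alpha^2)$. The contribution is therefore $(k-1)!!+O(\alpha^2)=\mathbb E\,Z^k+O(\alpha^2)$.

Enlarging $C$ to absorb the implied constants proves the theorem. ∎

### C.3 Proof of Theorem 2

**Lemma C.3.** *Consider a sequence of $C$-fast products with $h\to\infty$ and $C\to\infty$. Suppose $\max_na_n=O(h^{-\delta})$ for a fixed $\delta>0$, and $\sigma\to s<\infty$. Then $S\Rightarrow sZ$.*

*Proof.* Apply Theorem 1 with $\eta=\delta/2$. If $s>0$, then $\alpha=O(h^{-\delta})$, so all moments converge to those of $sZ$. The normal law is determined by its moments. If $s=0$, then $\mathbb E\,S^2\le\sigma^2+O(h^{\eta-2\delta})\to0$. ∎

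Suppose Theorem 2 fails along a sequence with $C\to\infty$, and normalize $\sigma=1$. Put $s_n=\log_h(M\omega_n)$. The interval $[C/2,C)$ contains $\lfloor\sqrt C/2\rfloor$ disjoint intervals of length $\sqrt C$. For one of them, say $[v,v+\sqrt C)$, the terms with $s_n$ in it have $\sum a_n^2=o(1)$.

Write $S_{\rm slow}=S_1+S_2+S_3$, according to whether $s_n$ lies below, in or above that interval. By Lemma C.3, $S_2\to0$ in probability.

Since $S_{\rm fast}\ne0$, we have $M\ge h^C$. Cut the window into subwindows $w$ with lengths between $\ell$ and $2\ell$, where $\ell=\lceil Mh^{-v-1}\rceil$. On each of them, $S_1$ varies by at most

$$2\ell\,\frac{h^v}M\sum_na_n=O(h^{-1/2}).$$

So $S_1=c_w+o(1)$ on $w$, for a constant $c_w$.

On every subwindow, $S_3$ and $S_3+S_{\rm fast}$ are $(\sqrt C-1)$-fast. Pass to a subsequence along which $\sigma_3\to a$ and $\sigma_{\rm fast}\to b\ge\delta$. By Lemma C.3, these two products converge in law to $aZ$ and $\sqrt{a^2+b^2}\,Z$. The convergence is uniform over $w$, because the lemma applies to any sequence of subwindows.

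Let $\mathbb E_w$ average over the subwindow containing $m$. Uniformly in $t$,

$$\Pr[S\le t]=\mathbb E_w\Phi\Big(\frac{t-c_w}{\sqrt{a^2+b^2}}\Big)+o(1),$$

$$\mathbb E\,\Phi\Big(\frac{t-S_{\rm slow}}{\sigma_{\rm fast}}\Big)=\mathbb E_w\mathbb E_Z\Phi\Big(\frac{t-c_w-aZ}{b}\Big)+o(1).$$

The two main terms are equal, a contradiction. ∎

### C.4 Proof of Proposition 3

For an aligned product, $\alpha=h^{-1/2}$ and $\sigma^2=h/2$. By (4), as $M\to\infty$, the moment $\mathbb E(S/\sigma)^k$ tends to $(2h)^{-k/2}$ times the number of $k$-tuples with sum in $2\pi\mathbb Z$. Exactly $12h^2-6h$ quadruples pair off.

*Part 1.* Take $B=4$ and $h$ even. The relations $\omega_n=2\omega_{n+h/2}$ make the limiting third moment at least a constant times $h^{-1/2}=\alpha$.

Next take $B=2$. The frequencies and $\pi$ are linearly independent over $\mathbb Q$, since $x^h-2$ is irreducible and $\pi$ is transcendental. The limiting fourth moment is therefore $3-\frac32\alpha^2$.

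*Part 2.* Choose $t\in(0,1/3)$ with $2-3t>C$. Take $B=2$, $M=\lceil h^{2-3t}\rceil$, the window $[0,M)$, $L=\lceil h^t\rceil$, and $S(m)=\sum_{n<L}\cos(m\omega_n)$. For large $h$, this product is $C$-fast and $(t/3)$-spread.

Replacing $\omega_n$ by $1-n\log2/h$ changes $S$ by $O(ML^3/h^2)=O(1)$. The resulting geometric sum is at most $1/|\sin(m\log2/(2h))|$ in absolute value. This is bounded in probability, because $m\log2/h$ becomes uniform modulo $2\pi$. Meanwhile $\sigma\to\infty$.

*Part 3.* The quadruples $(\omega_n,\omega_{h-1-n},-\omega_{n'},-\omega_{h-1-n'})$ with $n'\notin\{n,h-1-n\}$ sum to zero and do not pair off. There are at least $h(h-2)$ of them. So the limit is at least $(13h^2-8h)/(4h^2)$. ∎

## Appendix D. The Failure Modes

### D.1 Proof of Theorem 4

Here $\omega_n=e^{-n/N}$, and $n<\lambda$ exactly when $M\omega_n>1$. Also $N^2=\kappa\lambda$ and $\sigma_M^2\asymp\lambda$.

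*A mean-square bound.* We use the weighted large sieve of Montgomery and Vaughan (1973) in its dual form. If $\xi_j$ has distance at least $d_j$ modulo $2\pi$ from every other $\xi_l$, then

$$\mathbb E\Big|\sum_jc_je^{im\xi_j}\Big|^2\le\sum_j|c_j|^2\Big(1+\frac{3\pi}{Md_j}\Big).$$

For $\pm\omega_n$ we may take $d=\omega_n/(N+1)$. Let $S_J$ be the part of $S$ with indices in a set $J\subset\{n:M\omega_n>R\}$. Summing a geometric series gives

$$\mathbb E\,S_J^2=O\big(|J|+(N+1)^2/R\big).\tag{5}$$

*The fast part.* Suppose $\kappa$ is bounded. Let $S_F$ contain the terms with $M\omega_n\ge e^{\sqrt{\log M}}$. It omits at most $N\sqrt{\log M}+1=o(\lambda)$ of the indices below $\lambda$.

The first $h'=\lceil\lambda\rceil$ frequencies form a standard RoPE schedule, with base $e^{h'/N}\ge M$. Since $h'=O(\log^2M)$, the product $S_F$ is $C$-fast for this schedule, with $C\to\infty$, on every subwindow $[sM,tM)$ with $s<t$ fixed. Lemma C.3 therefore gives

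$$(m/M,\ S_F/\sigma_M)\Rightarrow(U,Z).\tag{6}$$

*Part 1.* The terms with $n\ge\lambda$ differ from $\mu_M$ by $O(\sum_{n\ge\lambda}M\omega_n)=O(N+1)=o(\sqrt\lambda)$. By (5) with $R=1$, the other terms outside $S_F$ have mean square $o(\lambda)$. So (6) holds with $S-\mu_M$ in place of $S_F$.

*The drift.* In parts 2 and 3 we have $N=\kappa\log M\to\infty$. The points $\log(M\omega_n)$ have spacing $1/N$. For fixed $R>1$, Riemann summation gives, uniformly in $u=m/M$,

$$\frac1N\Big(\sum_{M\omega_n\le R}\cos(m\omega_n)-\mu_M\Big)=\int_\chi^R\big(\cos u\xi-\mathbf 1_{\xi\le1}\big)\frac{d\xi}\xi+o(1).\tag{7}$$

When $\chi=0$, the bound $|\cos u\xi-1|\le\xi^2$ controls the lower tail. As $R\to\infty$, the integral tends to $g_\chi(u)$ for each $u>0$, by the identity

$$\int_u^\infty\frac{\cos s}s\,ds=-\gamma_E-\log u+\int_0^u\frac{1-\cos s}s\,ds .$$

*Part 2.* We have $N/\sigma_M\to\sqrt{2\kappa_0}$. By (5), the terms in neither $S_F$ nor (7) have mean square $\sigma_M^2\,(o(1)+O(1/R))$. Combine (6) and (7), and then let $R\to\infty$. This gives the stated law, jointly with $m/M\Rightarrow U$.

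*Part 3.* By (5), the terms outside (7) have mean square $O(\lambda+N^2/R)=N^2(o(1)+O(1/R))$. Letting $R\to\infty$ gives $(m/M,(S-\mu_M)/N)\Rightarrow(U,g_\chi(U))$.

*Inversion.* In each part the convergence is joint with $m/M$, so we may condition on either half of the window. In parts 1 and 2, the difference of the two normal terms has variance $2$, which gives the stated limits. In part 3, $g_\chi'(u)=-\cos(\chi u)/u<0$, so $g_\chi(U_1)>g_\chi(U_2)$ almost surely. ∎

### D.2 Proof of Theorem 5

For part 1, apply the last assertion of Theorem 2, with accuracy $\varepsilon/4$, on the window and on its two halves. A $(C+2)$-fast product is $C$-fast on each half. Kolmogorov distances are subadditive under differences of independent variables, which gives the four values.

For part 2, normalize $\sigma_D=1$. Theorem 1 gives $\mathbb E\,D^4=O(h^\eta)$, with a constant that stays fixed as we increase $C$. By (3) and (4), both $|\mathbb E\,D|$ and $|\mathbb E\,D^2-1|$ are at most $2\pi h^{1+K-C}$. For large $C$, Hölder's inequality therefore gives a constant $c>0$ with

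$$\mathbb E|D|\ge\frac{(\mathbb E\,D^2)^{3/2}}{(\mathbb E\,D^4)^{1/2}}\ge c\,h^{-\eta/2}.$$

Increase $C$ so that $|\mathbb E\,D|\le ch^{-\eta/2}/2$. The negative part then has $\mathbb E\,D_-\ge ch^{-\eta/2}/4$. By Cauchy–Schwarz, $\Pr[D<0]\ge(\mathbb E\,D_-)^2/\mathbb E\,D^2$, which gives the claim. ∎

### D.3 Proof of Theorem 6

Suppose the theorem fails along a sequence with $C\to\infty$. Normalize every $D_j$ to have $\sigma=1$. Put $\xi_j=2\cdot\mathbf 1\{D_j<0\}-1$ and $V=\sum_jw_j\xi_j\in[-1,1]$.

Fix an odd integer $r$, and choose any heads $j_1,\dots,j_r$ at each stage, allowing repeats. A fixed linear combination of these products is $C$-fast, with amplitudes $O(h^{-\delta})$. Its $\sigma^2$ is a bounded quadratic form in the coefficients of the combination.

Along any subsequence where this form converges, Lemma C.3 and the Cramér–Wold theorem show that $(D_{j_1},\dots,D_{j_r})$ converges to a centered Gaussian vector with unit variances. That vector is symmetric, and its coordinates are almost surely nonzero. Hence $\mathbb E\,\xi_{j_1}\cdots\xi_{j_r}\to0$. The heads were arbitrary, so the convergence is uniform over their choice.

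The moment $\mathbb E\,V^r$ is a convex combination of these expectations, so it tends to $0$ for every odd $r$. Every subsequential limit $V_\infty$ is supported on $[-1,1]$ and has vanishing odd moments, so it is symmetric. Along such a subsequence,

$$\liminf\Pr[V>-2\varepsilon]\ge\Pr[V_\infty>-2\varepsilon]\ge\tfrac12 .$$

This contradicts the assumed failure. ∎

## Appendix E. Related Works

**The distribution of the RoPE product.** The normal model, the four failure modes and the ratio $h/(\log B\log M)$ come from Du et al. (2026). Wu et al. (2026) prove finite-window estimates for the mean and variance with arbitrary amplitudes. Their frequency cutoff is explicit, and they adopt normality as a working approximation. Zilberman and Rosset (2026) study base $10^4$ as the window tends to infinity. They prove equidistribution results, compute two moments, and discuss lacunary series for large dimensions. Theorem 1 controls every moment in polynomial windows, uniformly in the base and the rescaling.

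**Lacunary series.** Salem and Zygmund (1947) prove the central limit theorem when consecutive frequency ratios stay away from $1$. Erdős (1962) allows ratios $1+c_n/\sqrt n$ with $c_n\to\infty$, which is optimal among gap conditions. For RoPE with regular amplitudes, his condition corresponds to $\kappa\to0$. Part 1 of Theorem 4 is thus an analogue of his theorem. Theorems 1 and 2 also apply when all $h$ frequencies lie within a factor of two. The reduction of moments to counting relations is classical in this literature.

**Counting relations.** Robert and Sargos (2006) bound four-term approximate relations among real powers, with explicit dependence on the width of the inequality. Harrison (2025) uses o-minimal counting and Ax's theorem to count exact relations of any length among irrational powers. He asks for an extension to inequalities. Lemma C.2 and Remark A.4 give one at width $h^{-C}$, with arbitrary weights. Our loss is $h^\eta$, whereas his is polylogarithmic, effective and uniform in the exponent.

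**The determinant method.** Lemma B.4 is the argument of Bombieri and Pila (1989) and Pila and Wilkie (2006), applied near a boundary. Combining it with polynomial boundedness to count points near a definable set is due to Habegger (2018). The additions here are the structure of resonant families in Lemma B.2, its stable form in Lemma B.3, and the weighted count across scales that leads to the normal law.
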